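\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks[1]

\begin{document}
\title{Minimum Input Power of Extremum Seeking for a Class of High-Dimensional Linear Diffusions}
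\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input power needed to regulate a diffusion from one exactly measured cost is determined, with sharp constants as the state dimension $n$ grows. The plants are linear and fully actuated, with a symmetric drift matrix $A$, isotropic Brownian noise of amplitude $\sigma$, and a Gaussian initial state. For a radial cost and $A=aI$, $a\ge0$, the least long-run power that achieves mean-square error $R$ is $(1+O(n^{-1/3}))(n^3\sigma^4/R+2an^2\sigma^2)$. For a radial cost and arbitrary eigenvalues $a_i$, the least power that keeps the error finite is $2\sigma^2\sum_{i,j}\min\{a_i^+,a_j^+\}+O(\sigma^2\|A\|n^2/\log n)$. State feedback needs only $2\sigma^2\sum_ia_i^+$. The lower bounds cover all causal controllers and follow from a differential inequality for Fisher information along spheres. They are matched by a model-based dither-and-demodulation controller, which probes in short periodic bursts when the eigenvalues differ. The dimension penalty is caused by the symmetry of the cost. For a quadratic cost on whose eigenspaces $A$ acts by nonnegative scalars, the minimum power is determined within absolute constants by those scalars and the dimensions of the eigenspaces. When the Hessian eigenvalues are simple, it is within an absolute constant of the state-feedback minimum.
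\end{abstract}

\section{Introduction}\label{secI}

An extremum seeking controller has to move the plant in order to learn which way to move it. The classical analysis \cite{KW} and the Lie-bracket framework \cite{Durr,SK} show that sufficiently strong or fast probing reproduces gradient feedback. Brownian forcing has recently entered this framework as part of the algorithm \cite{Sch,AKP} and, in the work of Guay, Wang, Cao, and Damjanovic \cite{GWCD}, as a disturbance of the plant. In \cite{GWCD} the cost is measured exactly and the state is driven by noise of amplitude $\sigma$. A cosine feedback of frequency $\omega$ gives a residual mean-square error of order $\sigma^2+\omega^{-1}$ before exit, with probing power of order $\omega$. In the particle trap simulated there, the stagnation point must swing through forty spot widths. This raises the question of how much input power \emph{any} controller needs when it sees only the cost of a diffusion.

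With state feedback the answer is classical. The least stabilizing power is proportional to the sum of the unstable poles. The same sum governs stabilization under signal-to-noise and data-rate constraints \cite{BMF,NE}; see \cite{LBEMA} for a recent information bound for nonlinear plants. In those problems the channel is specified separately from the plant. In extremum seeking, the input creates the channel, and the channel noise is the effect of the process noise on the cost.

The question therefore belongs to dual control. Scalar integrators observed through the square or magnitude of the state were studied by Alspach \cite{Alspach} and by Kjellqvist \cite{Kj}, who constructs a suboptimal policy with finite $\ell_2$ gain. Bene\v{s}, Karatzas, and Rishel \cite{BKR} solve a scalar problem with an observed state and an unknown actuator sign. Dimension-dependent lower bounds are known in derivative-free optimization \cite{Shamir,DJWW}, where one counts noisy queries of a fixed objective. Here there is no measurement noise and the cost may be read continuously, so the number of queries is not a constraint. We know of no earlier power bound for this setting that improves on the state-feedback bound by a factor growing with the dimension.

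This paper answers the question for a linear subclass of the plants in \cite{GWCD}. The plants are fully actuated, with symmetric drift matrix $A$, isotropic additive noise, and a Gaussian initial state. The results are as follows.
\begin{enumerate}
\item[(i)] For a radial cost, $A=aI$ with $a\ge0$, and $n\ge5$, every controller with long-run mean-square error at most $R$ has power at least
\[
(n-1)(n-3)\,[\,2a\sigma^2+(n-4)\sigma^4/R\,].
\]
This is attained within a factor $1+O(n^{-1/3})$, uniformly in $a$, $\sigma$, and $R$.
\item[(ii)] For a radial cost and eigenvalues $a_1\ge\dots\ge a_n$, the least stabilizing power is
\[
2\sigma^2\sum_{k=1}^n(2k-1)a_k^+ +O\big(\sigma^2\|A\|n^2/\log n\big).
\]
In the leading term, the $k$th fastest unstable pole is paid for $2k-1$ times.
\item[(iii)] For a quadratic cost on whose eigenspaces $A$ acts by nonnegative scalars, the penalty is incurred separately in each eigenspace. It is bounded by an absolute constant when the Hessian has simple eigenvalues.
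\end{enumerate}
The constants are sharp only as $n\to\infty$. The lower bounds hold even if the plant is known, and the attaining controllers use this knowledge.

Several ingredients are borrowed. Bounding filtering accuracy by Fisher information follows Bobrovsky and Zakai \cite{BZ}. The dissipation estimate uses the calculus of Bakry and \'Emery \cite{BE}, and Guillen and Silvestre \cite{GS} use Fisher information along rotations in kinetic theory. The controller combines Spall's simultaneous perturbation \cite{Spall} with a Kalman--Bucy filter. The observation that quadratic variation separates the eigenspaces of a quadratic form comes from \cite{Yor,AL}. The new steps are the information inequality of Lemma~\ref{lem:fisher} and the potential that couples it across nested subspaces.

Section~\ref{secII} proves the information inequality, and Section~\ref{secIII} formulates the problem. Sections~\ref{secIV} and~\ref{secV} give the controller and its averaged performance. Section~\ref{secVI} constructs the potential, and Section~\ref{secVII} proves the main results. Section~\ref{secVIII} contains an example, and Section~\ref{secIX} concludes. Two technical arguments are placed in the appendices.

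\section{Preliminaries}\label{secII}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $a^+=\max\{a,0\}$. The space $C_b^\infty$ consists of smooth functions that are bounded together with each derivative. Constants $C$ may change from line to line. For $x\in\R^n$, let $x_{[k]}$ be its first $k$ coordinates, and put
\[
r_k=|x_{[k]}|,\qquad\theta_k=x_{[k]}/r_k,\qquad\Pi_k=I_k-\theta_k\theta_k\T.
\]

Let $\cC$ be the class of probability densities on $\R^n$ that are the product of a nondegenerate Gaussian density and a function $\varrho\in C_b^\infty$ with $\inf\varrho>0$. Expectation under $p\in\cC$ is denoted by $\avg{\cdot}$. For such $p$, the score $\nabla\log p$ has linear growth and bounded derivatives.

For a constant vector $u$, the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_tp=\tfrac12\Delta p-\dv[(Ax+u)p]
\end{equation}
preserves $\cC$. The Gaussian factor evolves into a Gaussian, and $\varrho$ is replaced by $x\mapsto\E\varrho(Mx+Z)$ for a matrix $M$ and a Gaussian vector $Z$.

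\subsection{A tangential information estimate}
For $3\le k\le n$, define $\kappa_k=(k-1)(k-3)$ and
\begin{equation}\label{eq:J}
g_k=\Pi_k(\nabla\log p)_{[k]},\qquad
J_k(p)=\avg{|g_k|^2+\kappa_kr_k^{-2}}.
\end{equation}
The tangential score $g_k$ does not change when $p$ is multiplied by a radial function. The constant $\kappa_k$ is chosen to cancel a term that is linear in the input. Jensen's inequality gives
\begin{equation}\label{eq:CR}
J_k\ge\kappa_k\avg{r_k^{-2}}\ge\kappa_k/\avg{r_k^2}.
\end{equation}

\begin{lemma}\label{lem:fisher}
Let $k\ge5$, let $A=\diag(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_k$, and put $w=u+2Ax$. Along solutions of \eqref{eq:FP} in $\cC$,
\begin{equation}\label{eq:fisher}
\begin{split}
\dot J_k\le{}&\avg{\frac{|\Pi_kw_{[k]}|^2+2(a_1-a_3)}{r_k^2}}-\frac{k-4}{\kappa_k}J_k^2\\
&-2a_kJ_k-2\sum_{l=3}^{k-1}(a_l-a_{l+1})J_l.
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
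We drop the index $k$ and restrict $A,u,w$ to the first $k$ coordinates. Put $\ell=\log p$ and $\gamma=rg$. Thus $\gamma$ is the gradient of $\ell$ in the variable $\theta$ on the unit sphere, whose Laplacian is denoted by $\Delta_S$. Integration by parts in $r$ and in $\theta$ gives
\begin{equation}\label{eq:ibp}
\begin{aligned}
\avg{\varphi\,\partial_r\ell}&=-\avg{\partial_r\varphi+(k-1)\varphi/r},\\
\avg{r^{-3}\gamma\T u}&=(k-1)\avg{r^{-3}\theta\T u}.
\end{aligned}
\end{equation}
Near $r=0$, the integrands that arise from differentiating $J$ are $O(r^{-4})$ and the fluxes are $O(r^{-3})$. Since $k\ge5$, there are no boundary terms. The derivative of $J$ is linear in $\partial_tp$, so we treat the two terms of \eqref{eq:FP} separately.

\emph{Transport.} Along $\dot x=Ax+u$, the vector $q=(\nabla\ell)_{[k]}$ satisfies $\dot q=-Aq$, and $\dot\theta=\Pi(A\theta+u/r)$. Hence $|g|^2=|\Pi q|^2$ has derivative
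\[
-2g\T Ag-2r^{-2}(\gamma\T w)\,\partial_r\ell.
\]
Apply \eqref{eq:ibp} with $\varphi=r^{-2}\gamma\T u+2r^{-1}\gamma\T A\theta$. The contribution to the derivative of $\avg{|g|^2}$ is
\[
\begin{split}
&-2\avg{g\T Ag}+2\avg{r^{-2}w\T\partial_r\gamma}\\
&\quad+2\kappa\avg{r^{-3}\theta\T u}+4(k-2)\avg{r^{-1}g\T A\theta}.
\end{split}
\]
The contribution to the derivative of $\kappa\avg{r^{-2}}$ is $-2\kappa\avg{r^{-3}\theta\T u+r^{-2}\theta\T A\theta}$. The terms in $\theta\T u$ cancel. Since $\kappa=(k-2)^2-1$, the sum is
\begin{equation}\label{eq:transport}
2\avg{r^{-2}w\T\partial_r\gamma}-2D(A),
\end{equation}
where $F=g-(k-2)\theta/r$ and
\[
D(A)=\avg{F\T AF-r^{-2}\theta\T A\theta}.
\]

Let $E_l$ project onto the first $l$ coordinates, so that $A=a_kI+\sum_{l<k}(a_l-a_{l+1})E_l$. We have $D(I)=J$ and
\[
D(E_l)=\avg{|F_{[l]}|^2-r_l^2/r^4}\ge-\avg{r^{-2}}.
\]
We use this bound for $l=1,2$.

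Now let $l\ge3$. Since $F-q$ is parallel to $x_{[k]}$, we have $|F_{[l]}|^2=|g_l|^2+(\theta_l\T F_{[l]})^2$. The field
\[
\Pi E_lx_{[k]}/r_l^2=E_lx_{[k]}/r_l^2-x_{[k]}/r^2
\]
is $O(1/r_l)$ and has divergence $(l-2)r_l^{-2}-(k-2)r^{-2}$. Integrating it against $\nabla p$ gives
\[
\avg{r_l^{-1}\theta_l\T F_{[l]}}=-(l-2)\avg{r_l^{-2}}.
\]
As in Hardy's inequality, Cauchy--Schwarz yields $\avg{(\theta_l\T F_{[l]})^2}\ge(l-2)^2\avg{r_l^{-2}}$. Because $r_l^2/r^4\le r_l^{-2}$, we obtain $D(E_l)\ge J_l$.

\emph{Diffusion.} For $i<j\le k$, put $s_{ij}=(x_i\partial_j-x_j\partial_i)\ell$, so that $\sum s_{ij}^2=|\gamma|^2$. Rotations commute with $\Delta$. Under the heat flow, therefore,
\[
(\partial_t-\tfrac12\Delta)(ps_{ij}^2)=-p|\nabla s_{ij}|^2.
\]
Rotations also commute with $\Delta_S$. The squared spherical gradients of the $s_{ij}$ thus sum to $\frac12\Delta_S|\gamma|^2-\gamma\T\nabla_S\Delta_S\ell$. Bochner's formula on the sphere gives
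\[
\sum|\nabla s_{ij}|^2\ge|\partial_r\gamma|^2+\frac1{r^2}\Big[\frac{(\Delta_S\ell)^2}{k-1}+(k-2)|\gamma|^2\Big].
\]
Let $\iota(r)$ be the conditional mean of $|\gamma|^2$ given $r$. The conditional mean of $\Delta_S\ell$ is $-\iota(r)$. Using $\frac12\Delta r^{-2}=-(k-4)r^{-4}$ and Jensen's inequality, the diffusion contribution to $\dot J$ is at most
\begin{equation}\label{eq:heat}
-\avg{r^{-2}|\partial_r\gamma|^2}-\avg{r^{-4}\Xi},
\end{equation}
where
\[
\begin{split}
\Xi&=\frac{\iota^2}{k-1}+2(k-3)\iota+\kappa(k-4)\\
&=\frac{(\iota+\kappa)^2}{k-1}-\kappa\ \ge\ \frac{k-4}{\kappa}(\iota+\kappa)^2.
\end{split}
\]
Moreover, $\avg{r^{-4}(\iota+\kappa)^2}\ge J^2$. Finally, $\partial_r\gamma$ is orthogonal to $\theta$, so $2w\T\partial_r\gamma-|\partial_r\gamma|^2\le|\Pi w|^2$. Adding \eqref{eq:transport} and \eqref{eq:heat} proves \eqref{eq:fisher}.
\end{proof}

\section{Problem Formulation}\label{secIII}
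We measure the state from the minimizer of the cost and the input from its holding value. The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dd X_t&=(AX_t+u_t)\,\dd t+\sigma\,\dd B_t,\\
Y_t&=X_t\T HX_t,
\end{aligned}
\end{equation}
where $X_t,u_t\in\R^n$, $\sigma>0$, and $B$ is a standard Brownian motion. A known strictly increasing function of $Y$, such as the Gaussian optical score of \cite{GWCD}, carries the same information. The cost is \emph{radial} when $H=I$.

\begin{assumption}\label{ass:plant}
The matrix $A$ is symmetric and $H$ is positive definite. The initial state is a nondegenerate Gaussian vector independent of $B$.
\end{assumption}

Assumption~\ref{ass:plant} holds throughout. Unless stated otherwise, we use orthonormal coordinates in which $A=\diag(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n$.

\begin{definition}\label{def:adm}
An admissible controller is a progressively measurable functional of the path of $Y$ and of a random seed independent of $(X_0,B)$. The closed loop is required to have a weak solution with $\E\int_0^T|u_t|^2\dd t<\infty$ for all $T$. Its power and error are
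\[
\begin{aligned}
\cQ&=\limsup_{T\to\infty}\frac1T\,\E\int_0^T|u_t|^2\dd t,\\
\cR&=\limsup_{T\to\infty}\frac1T\,\E\int_0^T|X_t|^2\dd t.
\end{aligned}
\]
For $0<R<\infty$, let $Q^\star(R)$ be the infimum of $\cQ$ subject to $\cR\le R$. Let $Q^\star_\infty$ be its infimum subject to $\cR<\infty$.
\end{definition}

There is no restriction on bandwidth, memory, or peak amplitude. Dividing $X$ and $u$ by $\sigma$ divides $\cQ$ and $\cR$ by $\sigma^2$. We therefore take $\sigma=1$ in Sections~\ref{secIV}--\ref{secVI} and in all proofs.

If $\cR<\infty$, there are horizons $T\to\infty$ along which $\E|X_T|^2$ is bounded. We call them \emph{regular horizons}. By It\^o's formula, for each symmetric $S$,
\begin{equation}\label{eq:balance}
\frac1T\,\E\int_0^T2(SX_t)\T(AX_t+u_t)\,\dd t\to-\sigma^2\tr S
\end{equation}
along regular horizons. This holds for state feedback as well.

\begin{remark}\label{rem:state}
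Equation~\eqref{eq:balance} gives the classical state-feedback limits. For $A=aI$, $a\ge0$, take $S=I$ and use Cauchy--Schwarz. If the averaged error tends to $R$ along regular horizons, then
\begin{equation}\label{eq:state}
\cQ\ge(n\sigma^2+2aR)^2/(4R).
\end{equation}
For general $A$, suppose $a_N>0$ and put $y=(AX)_{[N]}$ and $v=u_{[N]}$. Then
\begin{equation}\label{eq:squares}
\begin{aligned}
|v+2y|^2&=|v|^2+4y\T(y+v),\\
|y|^2&\le|v|^2+2y\T(y+v).
\end{aligned}
\end{equation}
By \eqref{eq:balance}, the average of $2y\T(y+v)$ tends to $-\sigma^2\sum_{i\le N}a_i$. The first line thus gives $\cQ\ge2\sigma^2\sum_ia_i^+$. Linear state feedback approaches both bounds.
\end{remark}

\section{Probing Controller}\label{secIV}
Let $H=I$. Choose positive, continuous, piecewise $C^1$ functions $P_i(t)$ with a common period such that
\begin{equation}\label{eq:nu}
\nu_i:=(1+2a_iP_i-\dot P_i)/P_i^2\ge0.
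\end{equation}
The $P_i$ are the desired estimation variances, and the $\nu_i$ are the information rates that sustain them. Put $P=\diag(P_i)$ and $\Lambda=\diag(\nu_i)$.

Choose a gain $k_P>a_1$, a constant $\eta>0$, and a step $\delta$ dividing the period. In this section and the next, the subscript $j$ denotes evaluation at time $j\delta$. Let $\xi_j$ be independent vectors of independent uniform signs. Starting from $V_0=0$, the controller is
\begin{equation}\label{eq:controller}
\begin{aligned}
\alpha_j&=[Y_j+\eta(1+|V_j|^2)]^{1/2},\\
u_j&=-k_PV_j+\alpha_j\Lambda_j^{1/2}\xi_j,\\
z_j&=(Y_{j+1}-Y_j)/(2\alpha_j),\\
V_{j+1}&=V_j+\delta(A-k_PI-P_j\Lambda_j)V_j+P_j\Lambda_j^{1/2}\xi_jz_j.
\end{aligned}
\end{equation}
The input $u_j$ is held for one step. The dither amplitude follows $|X|$ because the process noise enters the cost in proportion to $|X|$.

\section{Averaged Dynamics and Attainable Performance}\label{secV}
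The demodulated signal $\xi_jz_j$ acts as a noisy measurement of the whole state. The corresponding reference diffusion is
\begin{equation}\label{eq:average}
\begin{aligned}
\dd\bar X&=(A\bar X-k_P\bar V)\,\dd t+\dd B,\\
\dd\bar V&=[(A-k_PI)\bar V+P\Lambda(\bar X-\bar V)]\,\dd t+P\Lambda^{1/2}\dd W,
\end{aligned}
\end{equation}
where $W$ is an independent Brownian motion. Let $M_i$ be the periodic solution of
\begin{equation}\label{eq:M}
\dot M_i=-2(k_P-a_i)M_i+\nu_iP_i^2,
\end{equation}
and put $M=\diag(M_i)$. An overline on a scalar expression denotes its mean over one period.

\begin{proposition}\label{prop:upper}
For every $\eps>0$, there are $\eta,\delta>0$ for which \eqref{eq:controller} is admissible and
\begin{equation}\label{eq:upper}
\begin{aligned}
\cR&\le\overline{\tr(P+M)}+\eps,\\
\cQ&\le\overline{\tr\Lambda\,\tr(P+M)}+k_P^2\,\overline{\tr M}+\eps.
\end{aligned}
\end{equation}
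\end{proposition}
\begin{proof}
In the variables $(\bar X-\bar V,\bar V)$, the drift of \eqref{eq:average} is triangular, with diagonal entries $a_i-\nu_iP_i$ and $a_i-k_P$. By \eqref{eq:nu},
\[
2(a_i-\nu_iP_i)=\dot P_i/P_i-1/P_i-\nu_iP_i,
\]
which has negative mean. The drift matrix $\mathsf A(t)$ of \eqref{eq:average} is therefore exponentially stable. Substitution shows that the periodic second-moment matrix of $(\bar X-\bar V,\bar V)$ is $\diag(P,M)$.

Fix $\eta$ and put $Z_j=\col(X_j,V_j)$. Then $\alpha_j$ is comparable to $1+|Z_j|$. Condition on the past at time $j\delta$, drop $j$, and write $\Delta$ for a one-step increment. In every conditional $L^q$ norm, $q<\infty$,
\[
\Delta X=\Delta B+\delta(AX+u)+O(\delta^{3/2}\alpha).
\]
Since $\alpha z=X\T\Delta X+\frac12|\Delta X|^2$, it follows that
\[
z=z^0+\delta\,\xi\T\Lambda^{1/2}X+O(\delta^{3/2}\alpha),
\]
where $z^0=X\T\Delta B/\alpha+O(\delta\alpha)$ is independent of $\xi$. Consequently,
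\[
\begin{aligned}
\E[\xi z]&=\delta\Lambda^{1/2}X+O(\delta^{3/2}\alpha),\\
\E[\xi\xi\T z^2]&=\delta(|X|^2/\alpha^2)I+O(\delta^{3/2}\alpha^2),\\
\E[\xi z\,\Delta X\T]&=O(\delta^{3/2}\alpha^2).
\end{aligned}
\]
Let $S_j=\E Z_jZ_j\T$ and $U_j=I+\delta\mathsf A_j$. Using $|X|\le\alpha$, we obtain
\[
\begin{split}
S_{j+1}\preceq{}&U_jS_jU_j\T+\delta\diag(I,P_j^2\Lambda_j)\\
&+C\delta^{3/2}(1+\tr S_j)I.
\end{split}
\]

As $\delta\to0$, the product of the $U_j$ over one period converges to the monodromy matrix of $\mathsf A$. For small $\delta$, therefore, $\|U_{j-1}\cdots U_i\|\le Ce^{-c\delta(j-i)}$ with $c>0$ independent of $\delta$. Iteration first bounds $\sup_j\tr S_j$ uniformly. It then shows that the last term contributes $O(\delta^{1/2})$ in total. The other terms form a consistent, stable discretization of the second-moment equation of \eqref{eq:average}. For large $j$, they differ from its periodic solution by $o(1)$ as $\delta\to0$.

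Finally, $\E|u_j|^2=k_P^2\E|V_j|^2+\tr\Lambda_j\,\E\alpha_j^2$, and $\E|X_t|^2$ varies by $O(\delta)$ within a step. Letting $\delta\to0$ and then $\eta\to0$ proves \eqref{eq:upper}.
\end{proof}

\section{Information Potentials for Arbitrary Controllers}\label{secVI}
For the lower bounds, we apply Lemma~\ref{lem:fisher} to the conditional law of the state. We first reduce to controllers for which this law belongs to $\cC$.

\subsection{Reduction to finitely many readings}
A \emph{finite controller} on $[0,T]$ acts at finitely many deterministic times. At each of them it receives a reading from a finite alphabet, with symbol $o$ drawn with probability $\chi_o(X_t)$. Each $\chi_o\in C_b^\infty$ is a function of $x\T Hx$ with positive infimum. The input takes finitely many values, is constant between readings, and is determined by the seed and the past readings.

\begin{lemma}\label{lem:approx}
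For every admissible controller and every $T$, there is a sequence of finite controllers along which $\E|X_T|^2$ and $\E\int_0^Tq(X_t,u_t)\dd t$, for each quadratic form $q$, converge to their values under the given controller.
\end{lemma}

The proof is in Appendix~\ref{app:approx}. Fix a finite controller and condition on its seed. The conditional density $p_t$ follows \eqref{eq:FP} between readings. At a reading it becomes $p^o=\chi_op/\avg{\chi_o}$ with probability $\avg{\chi_o}$. Thus $p_t\in\cC$.

Suppose that the first $k$ coordinate axes lie in one eigenspace of $H$. Then $g_k$ is unchanged by a reading, and
\begin{equation}\label{eq:reading}
\sum_o\avg{\chi_o}J_k(p^o)=J_k(p).
\end{equation}
A reading therefore cannot increase the mean of a concave function of such $J_k$.

\subsection{A potential for nested subspaces}
When $A=aI$, the concave function $\log J_n$ suffices. Unequal rates require a function of several $J_k$. For the rest of this section, let $H=I$ and fix $5\le m\le N\le n$ with $a_N>0$. Put $\beta_m=\kappa_m$ and $\beta_k=2k-5$ for $k>m$, so that $\sum_{l=m}^k\beta_l=\kappa_k$. Define
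\begin{equation}\label{eq:Psi}
\Psi(p)=\min_{\mu_m,\dots,\mu_N\ge0}\ \sum_{k=m}^N[\mu_kJ_k(p)-\beta_k\log c_k],
\end{equation}
where $c_k=\mu_k+\dots+\mu_N$.

The objective is strictly convex and coercive, so the minimizer $\mu$ is unique. Hence $\Psi$ is a concave $C^1$ function of $(J_m,\dots,J_N)$ with gradient $\mu$. We call $k$ \emph{active} if $\mu_k>0$, and write $b=\sum_{k=m}^N\beta_ka_k$.

\begin{lemma}\label{lem:Psi}
Let $\rho\ge\avg{r_N^2}$. Then $c_m\le\rho$ and $\Psi\ge-\kappa_N\log\rho-C$, where $C$ depends only on $N$. Every active $k$ satisfies
\begin{equation}\label{eq:active}
c_m\avg{r_k^{-2}}\le1,\qquad c_kJ_k\le\kappa_k.
\end{equation}
Along \eqref{eq:FP},
\begin{equation}\label{eq:Psidot}
\dot\Psi\le\sum_{k=m}^N\mu_k\avg{\frac{|\Pi_kw_{[k]}|^2}{r_k^2}}+2a_1-2b.
\end{equation}
\end{lemma}
\begin{proof}
The optimality conditions for \eqref{eq:Psi} are
\begin{equation}\label{eq:KKT}
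J_k\ge\sum_{l=m}^k\beta_l/c_l,
\end{equation}
with equality for active $k$. Since $c_l$ is nonincreasing, this gives the second inequality in \eqref{eq:active}.

For the first active index $k$, we have $c_m=c_k=\kappa_k/J_k$. By \eqref{eq:CR}, $c_m\avg{r_k^{-2}}\le1$ and $c_m\le\rho$. The former bound persists for larger $k$ because $r_k$ increases with $k$.

By \eqref{eq:CR}, the objective in \eqref{eq:Psi} is at least $c_m/\rho-\kappa_N\log c_m$. Minimizing over $c_m$ gives the lower bound on $\Psi$.

Finally, \eqref{eq:KKT} and summation by parts give
\[
a_kJ_k+\sum_{l=3}^{k-1}(a_l-a_{l+1})J_l\ge\sum_{l=m}^k\frac{a_l\beta_l}{c_l}.
\]
Multiplying the right side by $\mu_k$ and summing over $k$ yields $b$. Also $\sum_k\mu_k\avg{r_k^{-2}}\le1$ by \eqref{eq:active}. Lemma~\ref{lem:fisher} now gives \eqref{eq:Psidot}.
\end{proof}

\subsection{Charging information to input power}
Put $G=|w_{[N]}|^2$. By \eqref{eq:squares}, the long-run mean of $G$ is below the input power. The weight $\sum_k\mu_kr_k^{-2}$ in \eqref{eq:Psidot} has mean at most one, but it may be correlated with $G$.

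To remove this correlation, we introduce an auxiliary observer who receives weak additional readings of $G$. These readings are not passed to the controller, so they do not affect the plant. Their cost is computed as in the IMS localization formula \cite{CFKS}.

\begin{proposition}\label{prop:lower}
Let $H=I$, $5\le m\le N\le n$, and $a_N>0$. Every admissible controller with $\cR<\infty$ satisfies
\begin{equation}\label{eq:lower}
\Big(1+\frac{26\,a_1}{(m-3)a_N}\Big)\cQ\ge2\sum_{k=m}^N(2k-5)a_k.
\end{equation}
\end{proposition}
\begin{proof}
First consider a finite controller on $[0,T]$ with a fixed seed. Fix $\eta>0$, $0<\vartheta\le1/N$, and $0<\rho_0\le1$. Let $\widetilde G=\psi(G)$, where $\psi$ is smooth, equals the identity on a long initial interval, is eventually constant, and satisfies $0\le\psi'\le1$. Then $\widetilde G\in C_b^\infty$, $0\le\widetilde G\le G$, and $|\nabla\widetilde G|\le4a_1\sqrt G$.

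Let $p$ be the observer's conditional density, and put
\[
\rho=\rho_0+\avg{r_N^2},\qquad K=(|u|+a_1\sqrt\rho)^2.
\]
Since $\Pi_kx_{[k]}=0$ and $|2a_i-a_1|\le a_1$ for $i\le N$, we have $|\Pi_kw_{[k]}|\le|u|+a_1r_k$. By Lemma~\ref{lem:Psi}, the $k$th summand in \eqref{eq:Psidot} is at most $K\mu_k/c_m$.

Let $j$ be the first index with $\mu_j\ge\vartheta c_m$. It exists because $\vartheta\le1/N$. The sum in \eqref{eq:Psidot} is at most $K$, and it is also at most
\begin{equation}\label{eq:gain}
N\vartheta K+c_j\avg{\widetilde Gr_j^{-2}}+\rho\avg{(G-\widetilde G)r_m^{-2}}.
\end{equation}

\emph{Auxiliary readings.} Put $\phi=\widetilde G-\langle\widetilde G\rangle$. At the times of an independent Poisson clock of rate $\lambda$, the observer receives a sign with probabilities $\frac12(1\pm\eps\phi(X_t))$. We set
\begin{equation}\label{eq:tuning}
\eps^2=\frac{\eta}{\lambda a_1^2\rho},\qquad s=\frac1{\lambda\eps\kappa_j}.
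\end{equation}
These readings are suspended when $\rho>\rho_1$, and permanently after the clock has rung $n_1$ times. Given $\vartheta,\psi,\rho_0,\rho_1$, we take $\lambda$ so large that $\eps|\phi|\le\frac12$ and $s\le\vartheta$ whenever $\rho\le\rho_1$.

A reading replaces $p$ by $p_\pm=(1\pm\eps\phi)p$, each with probability $\frac12$. Direct expansion of \eqref{eq:J} gives
\[
J_k(p_\pm)=J_k\pm\eps J_k'+\eps^2\avg{\frac{|\Pi_k(\nabla\phi)_{[k]}|^2}{1\pm\eps\phi}},
\]
where
\[
J_k'=\avg{\phi\,(|g_k|^2+\kappa_kr_k^{-2})+2g_k\T(\nabla\phi)_{[k]}}.
\]
The term of order $\eps^2$ is at most $32a_1^2\eps^2\avg G$. Moreover,
\begin{equation}\label{eq:Jprime}
J_j'\ge\kappa_j\avg{\widetilde Gr_j^{-2}}-J_j\avg G-8a_1\sqrt{J_j\avg G}.
\end{equation}

To bound $\Psi(p_\pm)$, use in \eqref{eq:Psi} the vector $\mu$ with $\mu_j$ replaced by $\mu_j\mp sc_j$. This vector is nonnegative, and its entries sum to at most $2\rho$. Averaging over the sign and using $-\frac12\log(1-s^2)\le s^2$ gives
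\[
\begin{split}
&\tfrac12[\Psi(p_+)+\Psi(p_-)]-\Psi(p)\\
&\qquad\le-\eps sc_jJ_j'+64a_1^2\rho\eps^2\avg G+\kappa_js^2.
\end{split}
\]
Multiply by $\lambda$ and use \eqref{eq:tuning}, \eqref{eq:Jprime}, $c_jJ_j\le\kappa_j$, and $c_j\le\rho$. The auxiliary readings change the mean of $\Psi$ at a rate at most
\[
\begin{split}
&-c_j\avg{\widetilde Gr_j^{-2}}+(1+64\eta)\avg G\\
&\qquad+8a_1\sqrt{\rho\avg G/\kappa_j}+a_1^2\rho/(\eta\kappa_j).
\end{split}
\]
The first term cancels the middle term of \eqref{eq:gain}. By Young's inequality, the total drift of $\Psi$ is at most
\begin{equation}\label{eq:drift}
(1+80\eta)\avg G+\frac{2a_1^2\rho}{\eta\kappa_m}+2a_1-2b+e_t,
\end{equation}
where
\[
e_t=N\vartheta K+\rho\avg{(G-\widetilde G)r_m^{-2}}+K\mathbf 1_{\{\text{suspended}\}}.
\]

\emph{Removal of the error term.} The input is bounded, and the law of $X$ does not depend on the observer. Conditional Jensen therefore bounds $\E\rho^2$ and $\E K^2$ on $[0,T]$, independently of the observer's parameters. The first term of $e_t$ is thus small in mean when $\vartheta$ is small.

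The mean of the second term is at most $C(\E[(G-\widetilde G)^2r_m^{-4}])^{1/2}$. Since $m\ge5$, its time integral tends to zero by dominated convergence as $\psi$ approaches the identity. The third term is made small by choosing $\rho_1$, then $\lambda$, then $n_1$. Hence $\E\int_0^Te_t\,\dd t$ can be made arbitrarily small.

The number of readings is bounded, so $\Psi(p_t)$ is bounded and Dynkin's formula applies. By \eqref{eq:reading}, the controller's readings do not increase its mean. Integrate \eqref{eq:drift}, use the lower bound on $\Psi(p_T)$, and let $\rho_0\to0$. This gives
\[
\begin{split}
2bT\le{}&\E\int_0^T\Big[(1+80\eta)G+\frac{2a_1^2r_N^2}{\eta\kappa_m}+2a_1\Big]\dd t\\
&+C+\kappa_N\log(1+\E|X_T|^2),
\end{split}
\]
with $C$ independent of $T$ and of the controller. Averaging over the seed and applying Lemma~\ref{lem:approx} extends this inequality to all admissible controllers.

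Divide by $T$ and pass to the limit along regular horizons. By \eqref{eq:balance} and \eqref{eq:squares}, the averages of $G$ and $a_N^2r_N^2$ are asymptotically at most $\cQ-2a_1$ and $\cQ$, respectively. Thus
\[
2b\le\Big(1+80\eta+\frac{2a_1^2}{\eta\kappa_ma_N^2}\Big)\cQ.
\]
Optimizing $\eta$ and using $2\sqrt{160}<26$, $\sqrt{\kappa_m}\ge m-3$, and $\kappa_m\ge2m-5$ proves \eqref{eq:lower}.
\end{proof}

\section{Minimum Power for Regulation and Stabilization}\label{secVII}

\subsection{The tradeoff between power and error}
Define
\[
L_n(a,R)=\frac{n^3\sigma^4}{R}+2an^2\sigma^2.
\]

\begin{theorem}\label{thm:tradeoff}
Let Assumption~\ref{ass:plant} hold with $H=I$ and $A=aI$, $a\ge0$. For $n\ge5$,
\begin{equation}\label{eq:iso-lower}
Q^\star(R)\ge(n-1)(n-3)\Big[2a\sigma^2+\frac{(n-4)\sigma^4}{R}\Big].
\end{equation}
For every $n\ge1$ and $0<\vartheta<1$,
\begin{equation}\label{eq:iso-upper}
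Q^\star(R)\le\frac{L_n(a,R)}{(1-\vartheta)^2}+\frac{(n\sigma^2+2aR)^2}{4\vartheta R}.
\end{equation}
Moreover, $\frac1{16}L_n\le Q^\star\le8L_n$ for all $n$, and
\begin{equation}\label{eq:iso-sharp}
Q^\star(R)=(1+O(n^{-1/3}))\,L_n(a,R)
\end{equation}
uniformly in $a\ge0$, $\sigma>0$, and $R>0$.
\end{theorem}
\begin{proof}
Let $n\ge5$ and consider a finite controller. Here $\Pi_nw=\Pi_nu$. Lemma~\ref{lem:fisher} and \eqref{eq:CR} give, between readings,
\[
\frac{\dd}{\dd t}\,\kappa_n\log J_n\le|u|^2-2a\kappa_n-\frac{(n-4)\kappa_n}{\avg{|x|^2}}.
\]
By \eqref{eq:reading}, readings do not increase the mean of $\log J_n$. Integration, \eqref{eq:CR} at time $T$, and Jensen's inequality yield
\begin{equation}\label{eq:finiteT}
\begin{split}
\E\int_0^T|u_t|^2\dd t\ge{}&2a\kappa_nT+\frac{(n-4)\kappa_nT^2}{\E\int_0^T|X_t|^2\dd t}\\
&-\kappa_n\log(1+\E|X_T|^2)-C,
\end{split}
\end{equation}
where $C$ depends only on the initial law. Lemma~\ref{lem:approx} extends this to admissible controllers. Passing to the limit along regular horizons proves \eqref{eq:iso-lower}.

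For \eqref{eq:iso-upper}, take constant $P_i=(1-\vartheta)R/n$ and $k_P=(n+2aR)/(2\vartheta R)>a$. Equation~\eqref{eq:M} gives $M_i=\vartheta R/n$. Apart from $\eps$, the bounds in \eqref{eq:upper} are then $R$ and
\[
\frac{n^3}{(1-\vartheta)^2R}+\frac{2an^2}{1-\vartheta}+\frac{(n+2aR)^2}{4\vartheta R}.
\]
Applying this with error budgets increasing to $R$ proves \eqref{eq:iso-upper}.

By monotonicity of $Q^\star$, for every $R'\le R$,
\[
Q^\star(R)\le\Big[\frac1{(1-\vartheta)^2}+\frac{n+2aR'}{4\vartheta n^2}\Big]L_n(a,R').
\]
With $\vartheta=\frac14$ and $R'=\min\{R,n/(2a)\}$, the bracket is below $4$ and $L_n(a,R')\le2L_n(a,R)$. With $\vartheta=n^{-1/3}$ and $R'=\min\{R,n^{4/3}/a\}$, both the bracket and $L_n(a,R')/L_n(a,R)$ are $1+O(n^{-1/3})$. Together with \eqref{eq:iso-lower}, this proves \eqref{eq:iso-sharp}.

Finally, \eqref{eq:iso-lower} is at least $\frac8{125}L_n$ for $n\ge5$. For $n\le4$, \eqref{eq:state} is at least $L_n/(4n)$. Both factors are at least $\frac1{16}$, and $L_n$ decreases in $R$.
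\end{proof}

For $a=0$, the least product of power and error is asymptotic to $n^3\sigma^4$. With state feedback it is $n^2\sigma^4/4$. Measuring only the distance to the optimum thus costs a factor asymptotic to $4n$, although the measurement is exact and continuous.

\subsection{Stabilization with unequal rates}
\begin{theorem}\label{thm:stab}
Let Assumption~\ref{ass:plant} hold with $H=I$ and $n\ge2$. There is an absolute constant $C$ such that
\begin{equation}\label{eq:stab}
\Big|Q^\star_\infty-2\sigma^2\sum_{i,j=1}^n\min\{a_i^+,a_j^+\}\Big|\le\frac{C\sigma^2\|A\|n^2}{\log n}.
\end{equation}
\end{theorem}
\begin{proof}
If $A=0$, let $R\to\infty$ in Theorem~\ref{thm:tradeoff}. Otherwise, Brownian scaling reduces the claim to $\|A\|=1$. Write
\[
\Sigma=\sum_{i,j}\min\{a_i^+,a_j^+\}=\sum_k(2k-1)a_k^+.
\]

For the lower bound we may assume that $n$ is large, since $\Sigma\le n^2$. Let $m=\lceil\sqrt n\rceil$, and let $N$ count the eigenvalues that are at least $n^{-1/4}$. The indices $k<m$ and $k>N$ contribute $O(n^{7/4})$ to $\Sigma$. If $N<m$, nothing more is needed. If $N\ge m$, the factor on the left of \eqref{eq:lower} is $1+O(n^{-1/4})$. In both cases $Q_\infty^\star\ge2\Sigma-O(n^{7/4})$.

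For the upper bound, we let the uncertainty grow and then remove it in a short burst. Fix $\tau\ge1$, put $s=\tau e^{2\tau}$, and use the period $\tau+e^{-2\tau}$. If $a_i<0$, take $P_i=\min\{s,1/(2|a_i|)\}$. If $a_i\ge0$, take
\[
P_i(t)=
\begin{cases}
se^{2a_it},&0\le t\le\tau,\\
se^{\min\{2a_i\tau,\,\zeta(t)\}},&\tau\le t\le\tau+e^{-2\tau},
\end{cases}
\]
where $\zeta$ decreases linearly from $2\tau$ to $0$. These functions satisfy \eqref{eq:nu}, and $\tr P\le nse^{2\tau}$.

On $[0,\tau]$ we have $\nu_i\le s^{-2}$, so $\tr\Lambda\tr P\le n^2/\tau$. During the burst, $\nu_i\le3/s+|\dot P_i|/P_i^2$. The terms $3/s$ contribute at most $3n^2$ to the integral of $\tr\Lambda\tr P$. For the other terms, changing the variable to $\zeta$ gives
\[
\begin{split}
\int P_j\frac{|\dot P_i|}{P_i^2}\,\dd t
&\le\int_0^{2a_i^+\tau}\min\{1,e^{2a_j^+\tau-\zeta}\}\,\dd\zeta\\
&\le2\tau\min\{a_i^+,a_j^+\}+1.
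\end{split}
\]
Summing over $i,j$ yields $\overline{\tr\Lambda\tr P}\le2\Sigma+5n^2/\tau$.

Throughout the period, $\nu_i\le5$ and $P_i\le\tau e^{4\tau}$. With $k_P=1+\sqrt n$, equation~\eqref{eq:M} gives $M_i\le C\tau^2e^{8\tau}/\sqrt n$. Proposition~\ref{prop:upper} therefore implies
\[
Q_\infty^\star\le2\Sigma+5n^2/\tau+C\tau^2e^{8\tau}n^{3/2}.
\]
The choice $\tau=\max\{1,(\log n)/20\}$ proves \eqref{eq:stab}.
\end{proof}

The estimate \eqref{eq:stab} is an asymptotic equality whenever a fixed fraction of the eigenvalues exceeds a fixed positive multiple of $\|A\|$.

\begin{remark}\label{rem:burst}
With constant $P_i$, Cauchy--Schwarz shows that the probing term in \eqref{eq:upper} is at least
\[
\Big(\sum_iP_i\Big)\sum_i\frac{2a_i^+}{P_i}\ge2\sum_{i,j}\sqrt{a_i^+a_j^+}.
\]
Bursts replace each geometric mean by a minimum. Uncertainty in one direction masks the probing of the others, and waiting separates the directions by scale before they are probed. This is an instance of the known fact that periodic operation can outperform steady operation \cite{BFG}.
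\end{remark}

\subsection{Quadratic costs with several curvatures}
\begin{corollary}\label{cor:blocks}
Under Assumption~\ref{ass:plant}, let the eigenspaces of $H$ have dimensions $n_1,\dots,n_d$. Suppose that $A$ acts on the $j$th eigenspace as $b_jI$, with $b_j\ge0$. Put
\[
L=\frac{\sigma^4}{R}\Big(\sum_jn_j^{3/2}\Big)^2+2\sigma^2\sum_jb_jn_j^2.
\]
Then $\frac1{16}L\le Q^\star(R)\le8L$, and
\[
Q^\star(R)=\big(1+O((\min\nolimits_jn_j)^{-1/3})\big)L.
\]
\end{corollary}
\begin{proof}
By Cauchy--Schwarz, $L$ is the minimum of $\sum_jL_{n_j}(b_j,R_j)$ subject to $\sum_jR_j\le R$.

For the lower bounds, assume $\cQ<\infty$. Choose regular horizons along which the averaged power and error in each eigenspace converge, to $Q_j$ and $R_j$. List the coordinates of the $j$th eigenspace first. If $n_j\ge5$, Lemma~\ref{lem:fisher} and \eqref{eq:reading} apply with $k=n_j$, so \eqref{eq:finiteT} holds for that block. Inequality~\eqref{eq:state} holds for every block. Each pair $(Q_j,R_j)$ thus obeys the lower bounds of Theorem~\ref{thm:tradeoff}, and we sum over $j$.

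For the upper bounds, Appendix~\ref{app:qv} shows that the past of $Y$ determines the norm of the state in each eigenspace at every positive time. After one step with zero input, run an independent copy of \eqref{eq:controller} in each eigenspace, with $R_j$ proportional to $n_j^{3/2}$.
\end{proof}

If all $n_j=1$, the lower bound uses only \eqref{eq:state} and therefore holds for state feedback too. Cost feedback is then within an absolute constant of state feedback in every dimension. The corresponding controller relies on exact continuous measurement, whereas those of Theorems~\ref{thm:tradeoff} and~\ref{thm:stab} use only samples of the cost.

\section{A Multi-Axis Trap With One Intensity Signal}\label{secVIII}
Consider $n$ copies of the unstable axis of the trap in \cite{GWCD}, each with its own actuator and a known holding input. Let the strain rates be $a_i=a(n+1-i)/n$, where $a>0$. The only measurement is
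\[
h(x)=h_0-I_0\exp(-x\T Hx/2).
\]
This is an idealized, fully actuated model. The planar trap of \cite{GWCD} has an unactuated axis and is not covered by the sharp results above.

For these rates, $\sum_{i,j}\min\{a_i,a_j\}\sim an^2/3$ and $(\sum_i\sqrt{a_i})^2\sim4an^2/9$. Table~\ref{tab:trap} lists the consequences of Remark~\ref{rem:state}, Theorem~\ref{thm:stab}, Remark~\ref{rem:burst}, and Corollary~\ref{cor:blocks}, in that order. For a round spot, bursts asymptotically save at least a quarter of the power given by \eqref{eq:upper} with constant gains.

\begin{table}[t]
\centering
\caption{Stabilizing power in units of $a\sigma^2$.}
\label{tab:trap}
\begin{tabular}{@{}lr@{}}
\toprule
Measurement and controller & Power\\
\midrule
Full state, optimal & $n+1$\\
Round spot, optimal & $(2/3+o(1))n^2$\\
Round spot, bound \eqref{eq:upper} with constant $P$ & $\ge(8/9+o(1))n^2$\\
Diagonal $H$ with distinct entries, optimal & $\le8(n+1)$\\
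\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{secIX}
For fully actuated linear diffusions with symmetric drift, isotropic noise, and a radial cost, the minimum stabilizing power was determined up to an error $O(\sigma^2\|A\|n^2/\log n)$. The sum of the unstable poles, which governs state feedback, is replaced by the sum of their pairwise minima. For isotropic nonnegative drift, the whole tradeoff between power and error was found to leading order. The exact values in fixed dimension remain open, as do the limits for nonsymmetric, underactuated, and nonlinear plants.

\appendices
\section{Approximation by Finite Controllers}\label{app:approx}
We prove Lemma~\ref{lem:approx}. First switch the input off when $\int_0^t|u_s|^2\dd s$ reaches a level $K$. On the original probability space, the modified input converges to $u$ in $L^2(\dd t\times\Prob)$ as $K\to\infty$. By linearity, the state converges in mean square uniformly on $[0,T]$. We may thus assume that the energy is at most $K$ for every measurement path.

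Let $\Prob_0$ be the law of the seed and the uncontrolled plant. By Girsanov's theorem, the closed-loop law has density
\[
\exp\Big(\int_0^Tu_t\T\dd B_t-\frac12\int_0^T|u_t|^2\dd t\Big)
\]
with respect to $\Prob_0$, where $B$ drives the uncontrolled plant.

Elementary adapted processes are dense among the progressive processes in $L^2(\dd t\times\Prob_0)$. Since $Y$ is continuous, their values can be taken to be finite-valued functions of the seed and of finitely many past samples of $Y$, each quantized into finitely many intervals. The samples have no atoms. We can therefore replace each quantizer by smooth, positive, eventually constant reading probabilities, changing the readings only with arbitrarily small probability. Switch the input off before any step that would raise its energy above $K+1$.

This gives finite controllers whose inputs converge to $u$ in $L^2(\dd t\times\Prob_0)$, on a space enlarged to carry the reading randomness. Their Girsanov densities converge in probability. By the energy bound, these densities are bounded in every $L^q$, $q<\infty$. Since $\sup_{t\le T}|X_t|$ has all moments under $\Prob_0$, uniform integrability gives the stated convergence.
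\hfill$\square$

\section{Recovery of the Eigenspace Radii}\label{app:qv}
We recall the argument of \cite{Yor,AL}. Put $q_j(t)=X_t\T H^jX_t$, so that $q_1=Y$. The quadratic covariations satisfy
\[
[q_1,q_j]_t=4\int_0^tq_{j+1}(s)\,\dd s.
\]
Under $\Prob_0$, covariation sums of mesh $2^{-l}$ have mean-square error $O(2^{-l})$. They therefore converge almost surely at all dyadic times. By absolute continuity, the same holds for every input of locally finite energy.

Taking left derivatives and using induction shows that each $q_j(t)$, $t>0$, is a fixed causal functional of $Y$. Let $\lambda_1,\dots,\lambda_d$ be the distinct eigenvalues of $H$, and let $X^{(i)}$ be the corresponding components of the state. Then
\[
q_j=\sum_{i=1}^d\lambda_i^j|X^{(i)}|^2,\qquad j=1,\dots,d.
\]
This Vandermonde system determines every $|X^{(i)}_t|$.
\hfill$\square$

\end{document}
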